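# How Fast Can a Black Box Be Wrapped? The Quasi-Polynomial Rate of α-Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** An α-tree corrects a black-box classifier by rescaling its logit on the leaves of a decision tree. Soen et al. (2022) bound the number of leaves needed for risk $\varepsilon$, given splits of advantage $\gamma$, by $(1/\varepsilon)^{O(\log(1/\varepsilon)/\gamma^2)}$. Ordinary decision trees can be boosted at a polynomial rate, so the second logarithm looks removable. We show that it is necessary when the black box's confidence varies and advantage is measured on the log-loss gradient. For a calibrated black box with a uniformly distributed logit, we construct instances where every greedy split has advantage $\gamma$, yet every post-processor needs $(1/\varepsilon)^{\Omega(\log(1/\varepsilon)/\gamma^2)}$ splits. We prove a matching upper bound on the excess risk of α-trees, for every target posterior. For deterministic labels and confidences in $[\beta,1]$, the logarithm of the optimal size is $\Theta(\gamma^{-2}\log(1/\beta)\log(1/(\beta\varepsilon)))$ when the parameters are small.

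## 1 Introduction

Post-processing repairs an unfair model without retraining it. The wrappers of Soen et al. (2022) do this with a tree that an auditor can read, so the size of that tree matters. Their algorithm TopDown comes with the sufficient size

$$(1/\varepsilon)^{O(\log(1/\varepsilon)/\gamma^2)},\tag{1}$$

inherited from the analysis of the entropy criterion by Kearns and Mansour (1999).

One can ask for three improvements. The first concerns **(confidence)**: the leaf values behind (1) only reach small risk if the black box is almost always near its clipping bounds. The second concerns **(targets)**: the fairness applications aim at posteriors with positive entropy, so they need a rate for the *excess* risk. The third concerns **(size)**: Kearns and Mansour obtain $(1/\varepsilon)^{O(1/\gamma^2)}$ for ordinary trees, and one would like the same for wrappers.

**Our contribution** determines what is possible under the weak hypothesis assumption given by the log-loss gradient. The first two improvements can be had together, at rate (1), for every black box whose logit has a bounded density (Theorem 1). The third is then impossible (Theorem 2). The lower bound covers arbitrary functions of the black box's output and the splits, including ensembles, compositions of wrappers and branching programs. We also identify the cause: every doubling of the ratio between the largest and smallest confidence can cost a full run of boosting. The proofs are in the Supplementary Material (SM).

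## 2 Related Work

The closest work falls into three groups.

(I) *Trees as boosters.* Kearns and Mansour (1999) introduced the balanced distribution at a leaf. They proved rate (1) for entropy and a polynomial rate for the square-root criterion. Soen et al. (2022) carried this framework over to wrappers. Mansour, Nock and Williamson (2022) boost partition-based models using the gradient weights of a proper loss. Their assumption, applied to a split multiplied by the black box's logit, implies ours. Their bound for trees is exponential in $1/(\gamma^2\varepsilon^2)$. We know of no earlier lower bound superpolynomial in $1/\varepsilon$ under such assumptions.

(II) *Trees with a fitted model in each leaf.* Looking for a split correlated with the gradient at the leaf's fitted parameter is standard in model-based partitioning (Zeileis et al., 2008) and generalized random forests (Athey et al., 2019). Our assumption says that such a split is found. Calibration trees (Leathart et al., 2017) are also close in form to α-trees.

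(III) *Sufficient impurity decrease.* Chi et al. (2022) and Mazumder and Wang (2023) get polynomial rates by assuming that a split removes a fixed fraction of a leaf's excess risk. Theorem 2 shows that a fixed advantage does not imply this, even with one logistic parameter per leaf.

Our upper bound starts from the mixture representation of consistent losses (Schervish, 1989; Ehm et al., 2016). Its new ingredient is a truncation that isolates one scale at a time while preserving concavity.

## 3 Setting and Motivating Example

Let $M$ be a distribution on $\mathcal X$, let $\eta_u$ be the black-box posterior, and let $\eta_t$ be the target posterior of a label $Y\in\{-1,1\}$. The target is *hard* if it takes values in $\{0,1\}$. Write $\sigma(y)=1/(1+e^{-y})$. Logarithms are natural.

As in Soen et al., the black box is clipped at some level $B>0$. Thus $\eta_u=\sigma(Bz)$ with $z(x)\in[-1,1]$, and we call $c=|z|$ its *confidence*. A function $\alpha$ wraps it into

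$$\eta_f=\frac{\eta_u^\alpha}{\eta_u^\alpha+(1-\eta_u)^\alpha}=\sigma(\alpha Bz).$$

An *α-tree* computes $\alpha$ by a binary tree with splits from a class $\mathcal H$ of $\pm1$-valued functions. In terms of $a=\alpha B$, the pointwise log-loss and its derivative, the *score*, are

$$\ell_x(a)=-\eta_t\log\sigma(az)-(1-\eta_t)\log\sigma(-az),\qquad r_x(a)=z\,(\sigma(az)-\eta_t).$$

The *risk* is the expected log-loss. The *excess risk* is the risk minus the expected binary entropy of $\eta_t$. The two agree for hard targets.

An informal example shows what goes wrong. Suppose a leaf contains a small mass $q$ of mistakes and two kinds of correct predictions: hesitant ones of confidence $c$, and assured ones of confidence $4c$. The best parameter is $a\approx\log(1/q)/c$. At this value, the mistakes and the hesitant points each carry score about $q$, while the assured points carry about $q^4$.

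A split can therefore have advantage $\gamma$ while revealing nothing about the assured points. These only acquire weight once $a$ has fallen by a factor of four. For that, the hesitant mass must shrink by a factor $q^{3/4}$, which takes about $\log(1/q)/\gamma^2$ levels. With many scales of confidence, this delay is paid once per scale.

## 4 Growing Alpha-Trees with Exact Leaves

The convergence theorem of Soen et al. uses the *conservative* value $a=\log\frac{1+\mathsf e_\lambda}{1-\mathsf e_\lambda}$ at a leaf $\lambda$, where $\mathsf e_\lambda=\mathbb E[Yz\mid\lambda]$. This has to change if confidence is to vary, whatever is assumed about the splits.

**Lemma 1.** *If $z$ is uniform on $[-1,1]$, every α-tree with conservative values has risk greater than $1/15$.*

Their bound for the alternative, *audacious* values is at least $(1-\mathbb E|z|)\log2$, so it does not tend to zero either. We therefore fit leaves exactly.

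**Definition 1.** For a cell $\lambda\subseteq\mathcal X$, let $a_\lambda\in[-\infty,\infty]$ minimize $\int_\lambda\ell_x(a)\,dM$, with values at $\pm\infty$ taken as limits. The *weight* of the cell is $G_\lambda=\frac12\int_\lambda|r_x(a_\lambda)|\,dM$.

> **Algorithm ExactDown$(M,\eta_t,\mathcal H,N)$**
>
> Step 1: start from a single leaf.
>
> Step 2: while there are fewer than $N$ leaves and some leaf has positive weight:
> - 2.1: pick a leaf $\lambda$ of largest weight;
> - 2.2: split it with the $h\in\mathcal H$ that minimizes the risk after both children are fitted.
>
> Step 3: label each leaf $\lambda$ with $\alpha=a_\lambda/B$.

**Assumption 1 (score WHA).** A split $h$ *$\gamma$-witnesses* the score weak hypothesis assumption at $\lambda$ if

$$\Big|\int_\lambda r_x(a_\lambda)h(x)\,dM\Big|\ \ge\ \gamma\int_\lambda|r_x(a_\lambda)|\,dM.\tag{2}$$

This is ordinary weak learning, with labels $\operatorname{sign}r_x(a_\lambda)$ and weights $|r_x(a_\lambda)|$. The weights are balanced because $a_\lambda$ is optimal. The task is to predict weakly whether a point would prefer a larger or a smaller $\alpha$. For fully confident black boxes, the original setting is a special case.

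**Lemma 2.** *If $|z|=1$ almost surely, then $a_\lambda$ is the conservative value, and every $\gamma$-witness in the sense of Soen et al. satisfies (2).*

## 5 Formal Properties

**Can α-trees reach every target at rate (1)? Yes.**

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\gamma,\varepsilon\le1/2$ and $0<\beta\le1$. Suppose every split made by ExactDown $\gamma$-witnesses the score WHA. Then its output has excess risk at most $\varepsilon$ in each of these cases:*

*(a) $M(|z|<\beta)\le\varepsilon/4$ and $\log N\ge C\gamma^{-2}\log^2\frac1{\beta\varepsilon}$;*

*(b) the target is hard, $|z|\ge\beta$ almost surely, and $\log N\ge C\gamma^{-2}\log\frac2\beta\,\log\frac1{\beta\varepsilon}$.*

If $z$ has a bounded density, take $\beta$ proportional to $\varepsilon$ in (a) to get (1). For constant $\beta$, part (b) gives the polynomial rate of ordinary trees. The proof uses only (2), so any weak learner may replace Step 2.2.

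**Could another algorithm, or a richer wrapper, do better? No.**

**Theorem 2.** *There are absolute constants $\kappa,\beta_0>0$, and for each $B>0$ a number $\varepsilon_0>0$, with the following property. Let $0<\gamma\le1/32$ and $0<\varepsilon\le\varepsilon_0$. Each of the following holds on some instance with a hard target on which every split of ExactDown, however long it runs, $\gamma$-witnesses the score WHA.*

*(a) The black box is calibrated and $z$ is uniform on $[-1,1]$. Every posterior that is a function of $z$ and of at most*

$$(1/\varepsilon)^{\kappa\log(1/\varepsilon)/\gamma^2}$$

*splits from $\mathcal H$ has risk greater than $\varepsilon$. Every such classifier has error at least $2\varepsilon$.*

*(b) For any prescribed $\beta\le\beta_0$, we have $|z|\ge\beta$ almost surely. Every wrapper whose $\alpha$ is a function of at most*

$$\exp\Big(\kappa\gamma^{-2}\log\frac1\beta\,\log\frac1{\beta\varepsilon}\Big)$$

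*splits from $\mathcal H$ has risk greater than $\varepsilon$.*

A tree with $N$ leaves uses fewer than $N$ splits. Both parts of Theorem 1 are therefore tight up to the constant in the exponent. By (b), even a fixed small risk can require $\exp(\Omega(\log^2(1/\beta)/\gamma^2))$ leaves.

**Does a stronger assumption restore a polynomial rate? Yes, for hard targets.** Suppose $M(|z|<\beta)\le\varepsilon/2$, and set $\alpha=0$ on that set. Partition the rest into dyadic bands $u<|z|\le2u$, and run ExactDown separately on each band. Rescaling $z$ changes neither (2) nor the attainable posteriors, so Theorem 1(b) applies to each band with confidence floor $1/2$. The total size is $O(\log(2/\beta))\cdot(1/\varepsilon)^{O(1/\gamma^2)}$.

This requires witnesses *within* each band. Theorem 2(a) shows that their existence is a real additional assumption.

## 6 Fairness and Societal Considerations

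**CVaR.** Following Soen et al., split first on the sensitive attribute and grow one subtree per group, with the Bayes posterior as target. Assume the score WHA and a bounded density of $z$ in each group. Subtrees of size (1) then bring every group within $\varepsilon$ of its Bayes risk, even when labels are noisy. Conversely, if one group follows the instance of Theorem 2(a), a worst-group risk of $\varepsilon$ requires this size, up to the constant in the exponent.

**Equality of opportunity.** The strategy of Soen et al. takes $M$ to be the positive examples of a disadvantaged group. It raises their target posterior and stops when the excess risk is small. Theorem 1 bounds how long this takes.

Suppose $\eta_t\ge1/2+\delta$ on a set of mass $\pi$. By Pinsker's inequality, each point of this set with $\eta_f\le1/2$ has excess loss at least $2\delta^2$. Excess risk $2\delta^2\varepsilon$ therefore gives a true positive rate of at least $\pi-\varepsilon$. Under the same two assumptions, $\exp(O(\gamma^{-2}\log^2(1/(\delta\varepsilon))))$ leaves suffice.

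**Explainability.** Let one group be classified perfectly and let another follow Theorem 2(a), whose labels are balanced. A post-processor within that theorem's budget has a false positive or false negative rate of at least $2\varepsilon$ on the second group. To equalize odds within $\varepsilon$, it must make the first group worse. Insisting on a small wrapper can thus force levelling down, although every step of boosting succeeds.

## 7 Limitations and Conclusion

When confidence varies, the score WHA differs from the assumption of Soen et al., and our leaf values differ from theirs. Lemma 1 shows that some change is unavoidable. As in their theorem, the assumption concerns the splits of the tree being grown. Our lower bound does not apply to a class $\mathcal H$ that has weak hypotheses for every distribution. Our upper bound requires the chosen split to be a witness, and we leave open whether the existence of a witness is enough for the greedy rule. We do not study sampling error.

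Within this setting, (1) is the correct rate for a black box with a bounded logit density. One logarithm in the exponent pays for boosting, and the other counts the scales of confidence.

# Supplementary Material

## I Proof of Lemmas 1 and 2

**Lemma 1.** By Jensen's inequality, the conditional risk of a leaf with parameter $a$ is at least $\log(1+\exp(-a\mathsf e_\lambda))$. The average of $|\mathsf e_\lambda|$ is at most $\mathbb E|z|=1/2$. So leaves of total mass at least $1/3$ have $|\mathsf e_\lambda|\le3/4$. On these leaves, the conservative value has risk at least $\log(1+7^{-3/4})>1/5$. ∎

**Lemma 2.** Work conditionally on $\lambda$. Put $Z=Yz\in\{-1,1\}$ and $\bar Z=\mathbb E[Z\mid x]$. Then $r_x(a)=\sigma(a)-(1+\bar Z)/2$. Hence $\sigma(a_\lambda)=(1+\mathsf e_\lambda)/2$ and $r_x(a_\lambda)=(\mathsf e_\lambda-\bar Z)/2$.

Condition (i) of Soen et al. is $|\mathbb E[(1-\mathsf e_\lambda Z)Zh]|\ge\gamma(1-\mathsf e_\lambda^2)$. Its left side equals $|\mathbb E[(\bar Z-\mathsf e_\lambda)h]|$. Also $1-\mathsf e_\lambda^2=\mathbb E|Z-\mathsf e_\lambda|\ge\mathbb E|\bar Z-\mathsf e_\lambda|$. This gives (2). ∎

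## II Proof of Theorem 1

### II.1 Preliminaries

Integrals over cells are against $M$. Let $p=1-\eta_t$ if $z\ge0$, and $p=\eta_t$ otherwise. Then

$$r_x(a)=c\,(p-\sigma(-ac)),\qquad r_x'(a)=c^2\sigma(ac)\sigma(-ac)\le c^2/4.$$

The function $r_x'$ is nonincreasing on $[0,\infty)$. Taking logarithmic derivatives gives

$$r_x'(a')\ge e^{-c|a'-a|}\,r_x'(a)\qquad(a,a'\in\mathbb R),\tag{3}$$

$$e^{-ct}\le\frac{\sigma(-(a+t)c)}{\sigma(-ac)}\le e^{-ct/2}\qquad(a,t\ge0).\tag{4}$$

Points with $c=0$ have $r_x\equiv0$ and contribute to no score integral. For $c>0$, let $a_x\in[-\infty,\infty]$ be the zero of $r_x$, and put $k_x=r_x'(a_x)$. Set $k_x=0$ if $a_x$ is infinite or $c=0$.

For a cell $\lambda$, define

$$P_\lambda(a)=\int_\lambda\max\{r_x(a),0\},\qquad Q_\lambda(a)=\int_\lambda\max\{-r_x(a),0\}.$$

The first is nondecreasing, the second is nonincreasing, and both equal $G_\lambda$ at $a_\lambda$. Hence $\min\{P_\lambda,Q_\lambda\}\le G_\lambda$ everywhere. If $G_\lambda>0$, then $a_\lambda$ is finite.

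When $\lambda$ is split, the integrals of $r_x(a_\lambda)$ over its two children sum to zero. So (2) gives a child $\lambda'$ with

$$\int_{\lambda'}r_x(a_\lambda)\le-\gamma G_\lambda.\tag{5}$$

We call the other child $\lambda''$.

### II.2 Potentials

Fix $\xi\in(0,1/2]$, and call $\lambda$ *active* if $G_\lambda\ge\xi M(\lambda)>0$. Our potentials have the form

$$V(\lambda)=\int_{\mathbb R}\varphi(a)\min\{P_\lambda(a),Q_\lambda(a),\Gamma_\lambda(a)\}\,da.$$

Here $\varphi\ge0$, and the *gate* $\Gamma_\lambda\ge0$ is additive over disjoint cells. Consequently the *drop* $V(\lambda)-V(\lambda')-V(\lambda'')$ is always nonnegative. We use two families, and give each potential a coefficient $w$. Powers of two may have negative exponents.

*Band potentials.* For powers of two $u\in[\xi/256,1/2]$ and $\delta\le16$, let

$$D^u_\lambda(a)=\int_\lambda\mathbf 1[u<c\le2u]\,c\,\sigma(-|a|c).$$

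The potential $V_{u,\delta}$ has $\varphi(a)=ue^{u|a|/4}$, gate $D_\lambda^u/\delta$ and coefficient $\delta$.

*Scale potentials.* For powers of two $s\in[\xi,256/\xi]$, the potential $V_s$ has $\varphi=1/s$, coefficient $1$ and gate

$$\Gamma^s_\lambda(a)=s\int_\lambda k_x\,\mathbf 1[c\le1/s,\ |a-a_x|\le2s].$$

Integrating the gates gives

$$V_{u,\delta}(\lambda)\le\frac3\delta,\qquad V_s(\lambda)\le4s\int_\lambda k_x\mathbf 1[c\le1/s]\le1.\tag{6}$$

For the first bound we used $D^u_\lambda(a)\le e^{-u|a|}$, and for the last $k_x\le c^2/4$.

Index all the potentials by $i$, and put $\tilde V_i(\lambda)=V_i(\lambda)+\xi M(\lambda)$. For a given split, let $\rho_i$ be the drop of $V_i$ divided by $\tilde V_i(\lambda)$.

**Lemma A.** *If a $\gamma$-witness splits an active cell, then $\sum_iw_i\rho_i\ge2^{-17}\gamma^2$. For a hard target, this holds with the sum restricted to band potentials whose bands have positive mass.*

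*Proof.* The substitution $(a,p)\mapsto(-a,1-p)$ exchanges $P$ and $Q$ and preserves every potential. So assume $a_\lambda\ge0$, and write $G=G_\lambda$.

*Step 1: a window.* For $t\ge0$ and $E\subseteq\lambda$, put

$$\Delta_E(t)=\int_E\big(r_x(a_\lambda+t)-r_x(a_\lambda)\big).$$

We have $\int_\lambda c\,\sigma(-a_\lambda c)=\int_\lambda cp\ge P_\lambda(a_\lambda)=G$. Points with $c\le\xi$ contribute at most $\xi M(\lambda)/2\le G/2$ to the first integral. By (4) and the bound on $r_x'$,

$$\tfrac G2\,(1-e^{-\xi t/2})\le\Delta_\lambda(t)\le tM(\lambda)/4.$$

Hence there is $t\in[2\gamma\xi,4\gamma/\xi]$ with $\Delta_\lambda(t)=\gamma G/2$. Fix this $t$ and omit it from the notation $\Delta_E$. Let $s$ be the power of two with

$$32t/\gamma\le s<64t/\gamma.$$

Then $s\in[\xi,256/\xi]$ and $t\le s$.

*Step 2: an open gate forces a drop.* Suppose $t'\le t$ and a potential has $\Gamma_\lambda\ge G$ on $[a_\lambda,a_\lambda+t']$. On this interval the parent's minimum is $Q_\lambda=Q_{\lambda'}+Q_{\lambda''}$. The children's minima are at most $P_{\lambda'}$ and $Q_{\lambda''}$. By (5), the difference is at least

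$$Q_{\lambda'}(a)-P_{\lambda'}(a)=-\int_{\lambda'}r_x(a)\ge\gamma G-\Delta_\lambda=\gamma G/2.$$

Outside the interval the difference is nonnegative. Therefore

$$\text{drop}\ \ge\ \frac{\gamma G}2\int_{a_\lambda}^{a_\lambda+t'}\varphi(a)\,da.\tag{7}$$

*Step 3: three kinds of points.* Call a point of $\lambda$ *high* if $c>1/s$. If $0<c\le1/s$, call it *near* when $|a_x-a_\lambda|\le s$, and *far* otherwise.

For a far point, integrate $r_x'$ over a segment of length $s$ at either finite end of the interval between $a_\lambda$ and $a_x$. By (3),

$$|r_x(a_\lambda)|\ge(s/e)\max\{r_x'(a_\lambda),k_x\}.$$

Since $\int_\lambda|r_x(a_\lambda)|=2G$, we obtain

$$s\int_{\rm far}k_x\le2eG,\qquad\Delta_{\rm far}\le t\int_{\rm far}r_x'(a_\lambda)\le\frac{2eGt}s\le\frac{\gamma G}4.\tag{8}$$

So at least one of $\Delta_{\rm near}$ and $\Delta_{\rm high}$ is at least $\gamma G/8$.

*Step 4: the case $\Delta_{\rm near}\ge\gamma G/8$.* Put $K=\int_{\rm near}k_x$. For a near point and $a\in[a_\lambda,a_\lambda+t]$, we have $|a-a_x|\le2s$. By (3), $e^{-2}k_x\le r_x'(a)\le r_x'(a_\lambda)\le ek_x$. Thus $e^{-2}tK\le\Delta_{\rm near}\le etK$. As $\Delta_{\rm near}\le\gamma G/2$, this gives

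$$G\le\frac{4G}e\le sK\le32e^2G.$$

The gate of $V_s$ is at least $sK\ge G$ on the whole window. By (7), its drop is at least $\gamma Gt/(2s)\ge\gamma^2G/128$. By (6), (8) and activity,

$$\tilde V_s(\lambda)\le4(32e^2+2e)G+G\le969G.$$

Its relative drop is therefore at least $\gamma^2/(128\cdot969)\ge2^{-17}\gamma^2$.

*Step 5: the case $\Delta_{\rm high}\ge\gamma G/8$.* The high points are partitioned by the bands $(u,2u]$ with $1/s\le u\le1/2$, all of which have potentials. Take such a band with $D:=D^u_\lambda(a_\lambda)>0$, and let $\Delta_u$ be its contribution to $\Delta_{\rm high}$. Put $t'=\min\{t,1/u\}$. By (4) and $ut>\gamma/64$,

$$\frac{\gamma D}{256}\le D(1-e^{-ut/2})\le\Delta_u\le D(1-e^{-2ut})\le2Dut'.\tag{9}$$

Since $\Delta_u\le\gamma G/2$, we have $D\le128G$. The power of two $\delta$ with $8G\le D/\delta<16G$ therefore satisfies $\delta\le16$.

By (4), the gate of $V_{u,\delta}$ is at least $8e^{-2}G\ge G$ on $[a_\lambda,a_\lambda+t']$. By (7), its drop is at least $\frac12\gamma G\,ut'e^{ua_\lambda/4}$.

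To bound the potential itself, use $\min\{P_\lambda,Q_\lambda\}\le G$ for $|a|\le a_\lambda$. For $|a|>a_\lambda$, use the gate, which by (4) is at most $16Ge^{-u(|a|-a_\lambda)/2}$. This yields

$$\tilde V_{u,\delta}(\lambda)\le2(4+64)Ge^{ua_\lambda/4}+G\le137\,Ge^{ua_\lambda/4}.$$

Combining these bounds with (9),

$$\delta\rho_{u,\delta}\ge\frac D{16G}\cdot\frac{\gamma ut'}{274}\ge\frac{\gamma\Delta_u}{8768\,G}.$$

The sum over the high bands is at least $\gamma^2/70144\ge2^{-17}\gamma^2$.

For a hard target every $a_x$ is infinite. There are then no near points, so Step 5 always applies. ∎

### II.3 Few points stay active for long

In case (a) of the theorem, keep all the potentials. In case (b), keep only the band potentials with $2u\ge\beta$. Let $J$ be the sum of the retained coefficients. Each band contributes $32$. Thus $J=O(\log(1/\xi))$ in case (a), and $J=O(\log(2/\beta))$ in case (b).

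**Lemma B.** *Let $d=\lceil2^{17}J\gamma^{-2}\log(e/\xi^2)\rceil$. In a tree of $\gamma$-witnesses, the nodes at depth $d$ whose strict ancestors are all active have total mass at most $\xi$.*

*Proof.* Put $\Phi(\lambda)=\prod_i\tilde V_i(\lambda)^{w_i/J}$. The product converges by (6), and $\Phi(\lambda)\ge\xi M(\lambda)$.

At the root, $\tilde V_s\le2$ and $\tilde V_{u,\delta}\le19/\delta$. Since $\sum_\delta\delta\log(19/\delta)\le32=\sum_\delta\delta$, we have $\Phi(\mathcal X)\le e$.

At an active cell, the weighted AM–GM inequality and Lemma A give

$$\frac{\Phi(\lambda')+\Phi(\lambda'')}{\Phi(\lambda)}\le\sum_i\frac{w_i}J\cdot\frac{\tilde V_i(\lambda')+\tilde V_i(\lambda'')}{\tilde V_i(\lambda)}\le1-\frac{2^{-17}\gamma^2}J.$$

So $\Phi$ sums to at most $\xi^2$ over the nodes in question. Dividing by $\xi$ bounds their mass. ∎

### II.4 From weights to risk

**Lemma C.** *Let $T>0$. Any finite partition into cells can be given parameters in $[-T,T]$ with excess risk at most $2T\sum_\lambda G_\lambda+\mathbb E\log(1+e^{-Tc})$.*

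*Proof.* Let $b$ and $b_x$ be the projections of $a_\lambda$ and $a_x$ onto $[-T,T]$, with $b_x=0$ when $c=0$. By convexity, $\ell_x(b)-\ell_x(b_x)\le r_x(b)(b-b_x)$. Hence

$$\int_\lambda\big(\ell_x(b)-\ell_x(b_x)\big)\le(T+b)P_\lambda(b)+(T-b)Q_\lambda(b)\le2TG_\lambda.$$

For the last step, $b>-T$ implies $b\le a_\lambda$ and so $P_\lambda(b)\le G_\lambda$. Likewise $b<T$ implies $Q_\lambda(b)\le G_\lambda$.

It remains to bound the excess loss of $b_x$, which is the binary divergence $\mathrm{KL}(p\,\|\,\sigma(-b_xc))$. It vanishes if $c>0$ and $|a_x|\le T$. If $a_x>T$, then $p<\sigma(-Tc)$, so it is at most $\mathrm{KL}(0\,\|\,\sigma(-Tc))=\log(1+e^{-Tc})$. The case $a_x<-T$ is symmetric. For $c=0$ it is at most $\log2$. ∎

We now finish the proof of Theorem 1. Set

$$T=\beta^{-1}\log(4/\varepsilon),\qquad\xi=\frac\varepsilon{12T},\qquad g=\xi2^{-d}.$$

By (5) and $r_x'\le1/4$, splitting a leaf of weight at least $g$ lowers the fitted risk by at least $2\gamma^2g^2$. The initial fitted risk is at most $\log2$, and ExactDown always splits a leaf of largest weight. So within $(\gamma g)^{-2}$ splits it reaches a tree whose leaves all have weight less than $g$.

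Prune this tree by stopping each path as soon as it reaches an inactive node, a leaf or depth $d$. The resulting cells are of three kinds.

- Inactive cells have total weight at most $\xi$.
- Leaves number at most $2^d$, so their total weight is at most $2^dg=\xi$.
- The remaining cells have total mass at most $\xi$ by Lemma B, and hence total weight at most $\xi$.

In both cases of the theorem, $\mathbb E\log(1+e^{-Tc})\le\varepsilon/2$. Lemma C gives excess risk at most $6T\xi+\varepsilon/2=\varepsilon$. The output refines this partition and is fitted optimally, so it does at least as well.

It therefore suffices that $N\ge1+(\gamma g)^{-2}$. The logarithm of this quantity is $O(J\gamma^{-2}\log(1/\xi))$, and $\log(1/\xi)=O(\log(1/(\beta\varepsilon)))$. This proves both parts. ∎

## III Proof of Theorem 2

### III.1 The construction

Each point has a type, *right* or *wrong*, and a confidence $c\in(0,1]$. Let $\nu^+$ and $\nu^-$ be nonzero measures describing the confidences of right and wrong points, with total mass at most $1$. The label $Y$ is an independent fair sign. Set $z=cY$ on right points and $z=-cY$ on wrong points. The observation $x$ records every random variable that we introduce, so the target is hard.

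Each point also receives signs $\omega_1,\omega_2,\dots$. For a finite string $v$, let $\lambda_v$ be the set of points whose sequence begins with $v$. On $\lambda_v$, the next sign has mean $0$ for wrong points and mean $g_v(c)$ for right points. The measures of wrong and right points in $\lambda_v$ are then

$$2^{-|v|}\nu^-\quad\text{and}\quad2^{-|v|}\Lambda_v\nu^+,\qquad\text{where }\Lambda_\varnothing=1,\quad\Lambda_{v\pm}=(1\pm g_v)\Lambda_v.$$

We define $g_v$ by induction on $|v|$. Both types occur in $\lambda_v$, so its fitted parameter $a_v$ is finite. Right points have negative score, of total absolute value $G_{\lambda_v}$. Let $\theta_v$ be the least $\theta$ such that the right points with $c\le\theta$ carry at least half of this total. Let $\bar\theta_v$ be the larger of the thresholds of $v$ and its sibling, with $\bar\theta_\varnothing=\theta_\varnothing$. Set

$$g_\varnothing(c)=8\gamma\,\mathbf 1[c\le\bar\theta_\varnothing],\qquad g_{v\pm}(c)=8\gamma\,(1\mp g_v(c))\,\mathbf 1[c\le\bar\theta_{v\pm}].\tag{10}$$

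By induction, $4\gamma\le g_v(c)\le16\gamma\le1/2$ for $c\le\bar\theta_v$, and $g_v(c)=0$ otherwise.

The class $\mathcal H$ contains $h_*=\omega_1$ and one split $h_v$ for each string $v$. On $\lambda_v$, set $h_v=\omega_{|v|+1}\omega_{|v|+2}$. Outside $\lambda_v$, it is a fresh independent fair sign.

**Lemma D.** *At $\lambda_v$, ExactDown splits according to $\omega_{|v|+1}$, and this split is a $\gamma$-witness.*

*Proof.* By the definition of $\theta_v$,

$$\int_{\lambda_v}r_x(a_v)\,\omega_{|v|+1}\le-4\gamma\cdot G_{\lambda_v}/2.$$

So this split satisfies (2), and it strictly lowers the fitted risk. It is realized by $h_*$ if $v=\varnothing$, and otherwise by the split indexed by the parent of $v$.

We claim that every other split is independent of $(z,Y)$ on $\lambda_v$, and hence does not lower the risk. Splits used earlier on the path are constant. Splits $h_w$ with $\lambda_w\cap\lambda_v=\varnothing$ are fresh signs. Finally, suppose $w$ equals or extends $v$. On $\lambda_w$, the mean of $h_w$ is zero for wrong points. For right points of confidence $c$, it is

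$$\tfrac12(1+g_w)g_{w+}-\tfrac12(1-g_w)g_{w-}=0$$

by (10). Outside $\lambda_w$ it is also zero. This proves the claim. ∎

### III.2 Each scale causes a delay

Put $A=\int c\,d\nu^-$. For an integer $k\ge1$, define

$$b_j=8^{j-k}/2\quad(0\le j\le k),\qquad I_j=(b_{j-1},2b_{j-1}],\qquad m_j=\int_{I_j}c\,d\nu^+\quad(1\le j\le k).$$

Let $n=\lfloor\log(1/A)/(4096\gamma^2)\rfloor$ and $d=kn$.

**Lemma E.** *Suppose $m_j\ge A^{1/2}$ for all $j$, and $18kA^{1/8}\le1$. Let $F\subseteq\mathcal H$ have at most $2^{d-3}$ elements. Then at least $2^{d-2}$ strings $v$ of length $d$ have both of these properties:*

1. *$\Lambda_v=1$ on $(1/2,1]$;*
2. *on $\lambda_v$, the splits in $F$ are jointly independent of $(z,Y)$.*

*Proof.* Follow a uniformly random infinite string. Let $\tau_j$ be the first depth at which the current node has $\bar\theta>b_j$. These are stopping times, and $\tau_0\le\dots\le\tau_k$. Up to and including depth $\tau_j$, we have $\Lambda=1$ on $(b_j,1]$, both at the current node and at its sibling.

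For $j\ge1$, put

$$R^j_v=\frac1{m_j}\int_{I_j}c\,\Lambda_v\,d\nu^+.$$

This equals $1$ at depth $\tau_{j-1}$. We show that it is small at depth $\tau_j$.

Let $v$ be the node at that depth. One of $v$ and its sibling, say $v'$, has $\theta_{v'}>b_j$. Write $a=a_{v'}$ and $G'=2^{|v'|}G_{\lambda_{v'}}$. Optimality of $a$ says that

$$G'=\int c\,\sigma(ac)\,d\nu^-=\int c\,\sigma(-ac)\Lambda_{v'}\,d\nu^+.\tag{11}$$

In particular $G'\le A$.

Suppose $a\ge0$. Then $G'\ge A/2$. More than half of the last integral in (11) comes from $c>b_j$, where $\Lambda_{v'}=1$. Hence $A/4\le e^{-ab_j}$. Every $c\in I_j$ is at most $b_j/4$, so

$$\sigma(-ac)\ge\tfrac12e^{-ab_j/4}\ge\tfrac12(A/4)^{1/4}\ge A^{1/4}/3.$$

The final bound also holds if $a<0$, since then $\sigma(-ac)\ge1/2$.

Now (11) gives $m_jR^j_{v'}A^{1/4}/3\le A$, so $R^j_{v'}\le3A^{1/4}$. The functions $\Lambda$ of two siblings differ by a factor of at most $3$. Therefore

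$$R^j_v\le9A^{1/4}\quad\text{at depth }\tau_j.\tag{12}$$

Each step of the random string multiplies $R^j$ by $1+y$ or $1-y$ with equal probability, where $y\in[0,16\gamma]$ is determined by the past. Condition on the past at a finite $\tau_{j-1}$, and let $i$ count the subsequent steps. Then $(1-256\gamma^2)^i/R^j$ is a nonnegative supermartingale starting at $1$. By (12) and the maximal inequality,

$$\Pr[\tau_j\le\tau_{j-1}+n<\infty]\le9A^{1/4}(1-256\gamma^2)^{-n}\le9A^{1/4}e^{512\gamma^2n}\le9A^{1/8}.$$

A union bound over $j$ gives $\Pr[\tau_k\ge d]\ge1/2$. As $b_k=1/2$, at least $2^{d-1}$ strings of length $d$ have property 1.

On $\lambda_v$, every split is constant or a fresh sign, except for those $h_w$ where $w$ is the parent of $v$, equals $v$ or extends $v$. Each $h_w$ is exceptional for at most two strings of length $d$. Discarding at most $2|F|\le2^{d-2}$ strings therefore secures property 2. ∎

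### III.3 Part (a)

Let $z$ be uniform on $[-1,1]$, with $\Pr[Y=1\mid z]=\sigma(Bz)$. The black box is calibrated. Right and wrong points have confidence densities $\sigma(Bc)$ and $\sigma(-Bc)=e^{-Bc}\sigma(Bc)$.

Put $q=32\varepsilon$, and take $\varepsilon_0$ small enough that $q\le e^{-B}/2$. Apply the construction to

$$d\nu^+=\sigma(Bc)\,dc,\qquad\nu^-=q\nu^+.$$

Call the remaining wrong points *flagged*. They make up at least half of the wrong points at every confidence. On flagged points, let all the splits defined so far be fresh fair signs. Add to $\mathcal H$ a split $h_0$ that indicates the flag.

*The run of ExactDown.* At the root, flagged points carry at least half of the positive score. So $h_0$ is a $\frac12$-witness. Its flagged child has fitted risk and weight zero. On the other child, the parameter $a=q^{-1/2}$ has risk at most

$$aq+\int_0^1e^{-ac}\,dc\le2\sqrt q.$$

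Any other root split leaves at least a quarter of each type on each side. A constant $\alpha$ loses at least $\log2$ on all right points or on all wrong points. So any other split has fitted risk at least $\frac12\sigma(-B)\log2$.

For small $\varepsilon_0$, ExactDown therefore starts with $h_0$. By Lemma D, all its later splits are $\gamma$-witnesses.

*The lower bound.* We have $q/4\le A\le q/2$. Take $k=\lfloor\frac14\log_{64}(1/A)\rfloor$. Then

$$m_j\ge\tfrac34b_0^2\ge\tfrac3{16}A^{1/4}.$$

For small $\varepsilon_0$, the hypotheses of Lemma E hold, and $d-3\ge\kappa'\gamma^{-2}\log^2(1/\varepsilon)$ for an absolute constant $\kappa'>0$. The extra split $h_0$ is constant on each $\lambda_v$, so it does not affect that lemma.

Consider a classifier that depends on $z$ and on a set $F$ of at most $2^{d-3}$ splits. Take a cell supplied by Lemma E. Given $z$ with $|z|>1/2$, and given the values of the splits in $F$, the odds of right to wrong in this cell are $1:q$. So the classifier errs there on mass at least

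$$2^{-d}\nu^-((1/2,1])\ge2^{-d}q/4.$$

Summing over $2^{d-2}$ cells gives error at least $q/16=2\varepsilon$.

Finally, threshold any such posterior at $1/2$. Each error costs log-loss at least $\log2$, so its risk is at least $2\varepsilon\log2>\varepsilon$.

### III.4 Part (b)

Let $q=8\varepsilon\le1/4$ and $k=\lfloor\frac14\log_8(1/\beta)\rfloor$. Let $\nu^-$ put mass $q$ at $\beta$. Let $\nu^+$ put mass $1/(4k)$ at $2b_{j-1}$ for each $1\le j\le k$, and mass $3/4-q$ at $1$.

The total mass is $1$, and all confidences are at least $\beta$. By Lemma D, every split of ExactDown is a $\gamma$-witness. Moreover $A=q\beta$, and

$$m_j\ge8^{-k}/(4k)\ge8^{-2k}\ge\beta^{1/2}\ge A^{1/2}.$$

For a small absolute $\beta_0$, we also have $k\ge1$ and $18kA^{1/8}\le1$. Lemma E thus applies, with

$$d-3\ge\kappa''\gamma^{-2}\log\frac1\beta\,\log\frac1{\beta\varepsilon}$$

for an absolute constant $\kappa''>0$.

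Let $\alpha$ depend on at most $2^{d-3}$ splits. On each cell supplied by Lemma E, $\alpha$ is independent of $(z,Y)$. The cell contains wrong mass $2^{-d}q$, and right mass at least $2^{-d}q$ at confidence $1$. When $\alpha\ge0$, the wrong points each lose at least $\log2$. When $\alpha<0$, the right points do.

Summing over $2^{d-2}$ cells, the risk is at least $(q/4)\log2=2\varepsilon\log2>\varepsilon$. Taking $\kappa=\min\{\kappa',\kappa''\}\log2$ completes the proof of both parts. ∎
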